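\documentclass{article}
\usepackage[a4paper, total={6.2in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{1/Age Replay Stabilizes Every Well-Posed Actor-Critic Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An off-policy actor-critic algorithm trains on data produced by its earlier policies, and this feedback can keep it from ever converging. Convergence proofs usually assume that the feedback is weak. We show that 1/age replay needs no such assumption. If training on a mixture of on-policy and frozen data always has a unique, well-conditioned equilibrium, then 1/age replay converges from every initialization, for any Lipschitz constant and in any dimension. When this condition fails, no replay rule converges at a uniform rate on these mixtures. Under Emphasizing Recent Experience (ERE), the error and the policy mismatch bias are both $\tilde O(T^{-1/2})$, even in an MDP where uniform replay fails almost surely. Finally, among all weightings with the same buffer and no larger variance, ERE tolerates the strongest feedback up to an additive constant.
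\end{abstract}

\section{Introduction}
Experience replay \citep{lin1992} closes a loop: the buffer determines the next policy, and that policy adds to the buffer. \citet{fan2021} studied one pass around this loop. They bounded the policy evaluation error by a Bellman error, a sampling variance, and a bias that measures the distance from the current policy to the buffer's averaged behavior policy. They also showed that the ERE strategy of \citet{wang2019} is essentially a truncated 1/age weighting, and found that both outperform uniform replay.

Two questions remain. First, the bias is an input to their bound. It is small if the policy settles down, but whether the policy settles down depends on the replay weights. Second, many weightings favor recent data, so one would like to know whether 1/age is special among them. Both questions concern the whole loop. The standard way to analyze such a loop is to assume that the data react so weakly to the policy that the loop contracts. Under that assumption even on-policy retraining converges, so it cannot explain why one weighting would succeed where another fails.

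We answer both questions without contraction. Call a loop \emph{well-posed} if training on any mixture of on-policy and frozen data has a unique, well-conditioned equilibrium. This is a condition on fixed-point equations, and the equilibrium may well be repelling. Theorem~\ref{thm:univ} shows that 1/age replay converges globally on every well-posed loop. It also shows that well-posedness is necessary for uniform convergence on these mixtures, even if the weights are chosen adaptively with full knowledge of the environment. Theorem~\ref{thm:finite} gives a finite-sample bound with no unknown mismatch term. Theorem~\ref{thm:front} determines the best possible trade-off between stability and variance up to an additive constant, and shows that the ERE weights $1/\max(\text{age},c)-1/N$ attain it. Proposition~\ref{prop:mdp} separates these strategies from uniform replay in a two-step MDP.

We assume that training on a frozen buffer has an outcome that depends on the buffer in a Lipschitz way. We do not need importance weights, realizability, monotonicity, or a small Lipschitz constant. The limit is the policy that reproduces itself when trained on its own data. How good that policy is depends on the function class.

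\section{Preliminaries}
\subsection{Reinforcement learning}
An agent interacts with an MDP in episodes $t=0,1,\dots$. In episode $t$ it follows a policy $\pi^t$ and stores the resulting trajectory. We represent this trajectory by a statistic $X_t$ in a nonempty closed convex subset $\Y$ of a Banach space, and write $D$ for the diameter of $\Y$. In a finite MDP, $X_t$ can be the vector of transition frequencies. In continuous spaces it can be a kernel mean embedding of the transitions. The only requirement is that the training losses depend on a weighted buffer through the weighted average of these statistics.

\subsection{Off-policy actor-critic algorithm}
Let $\Pi(y)$ be the policy obtained by training the actor and the critic on a frozen buffer with average $y\in\Y$. Alg.~\ref{alg:main} alternates training and data collection. The \emph{replay weights} $w^t$ form a deterministic probability vector on the ages $1,\dots,t$.

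\begin{algorithm}[!ht]
\caption{Actor-critic with weighted replay}\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose any $y_0\in\Y$, run $\pi^0=\Pi(y_0)$, and store $X_0$.
\FOR{$t=1,2,\dots$}
\STATE Weight the buffer by age: $y_t=\sum_{k=1}^t w^t_kX_{t-k}$.
\STATE Train on the weighted buffer to obtain $\pi^t$, which equals or approximates $\Pi(y_t)$.
\STATE Run $\pi^t$ for one episode and store $X_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{feedback map} $\Phi:\Y\to\Y$ sends $y$ to the expected statistic of an episode under $\Pi(y)$. An \emph{equilibrium} is a point $y^*=\Phi(y^*)$. Let $\mathcal F_t$ contain everything that happens before the trajectory of episode $t$ is drawn. The \emph{training error} is
\[
b_t=\E[X_t\mid\mathcal F_t]-\Phi(y_t).
\]
It vanishes under exact training, $\pi^t=\Pi(y_t)$.

Let $\rho^t$ be the normalized discounted state occupancy of $\pi^t$. Following \citet{fan2021}, the buffer at time $T$ has state distribution $\bar\rho=\sum_kw^T_k\rho^{T-k}$ and behavior policy $\bar\pi(a|s)=\sum_kw^T_k\rho^{T-k}(s)\pi^{T-k}(a|s)/\bar\rho(s)$. The population form of their policy mismatch bias is
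\begin{equation}\label{eq:bias}
\mathrm{Bias}_T=\E_{s\sim\bar\rho}\,W_1\big(\pi^T(\cdot|s),\bar\pi(\cdot|s)\big),
\end{equation}
where $W_1$ is the 1-Wasserstein distance on actions.

\subsection{The construction of hybrid problems}
Suppose a fraction $\beta\in[0,1]$ of the training data is on-policy and the rest is a frozen data set with average $z\in\Y$. The feedback map of this \emph{hybrid problem} is
\[
\Phi_{\beta,z}(y)=\beta\Phi(y)+(1-\beta)z .
\]
The family runs from offline learning at $\beta=0$ to on-policy learning at $\beta=1$. Throughout, $\Phi$ is $\Lambda$-Lipschitz for some $\Lambda\ge1$.

\begin{definition}
Let $K\ge1$. The map $\Phi$ is \emph{$K$-well-posed} if every hybrid map has a fixed point $h(\beta,z)$ with
\begin{equation}\label{eq:wp}
\norm{y-h(\beta,z)}\le K\,\norm{y-\Phi_{\beta,z}(y)}\qquad\text{for all }y\in\Y .
\end{equation}
It is \emph{$(K,\Gamma)$-regular} if there are linear operators $J(y)$ of norm at most $\Lambda$ such that, for all $y,y'\in\Y$ and $\beta\in[0,1]$,
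\[
\norm{\Phi(y')-\Phi(y)-J(y)(y'-y)}\le\Gamma\norm{y'-y}^2,\qquad \norm{(I-\beta J(y))^{-1}}\le K .
\]
\end{definition}

Eq.~\eqref{eq:wp} says that the fixed point is unique and that approximate fixed points lie near it. Every contraction is well-posed. The next lemma gives a much larger class. It is a quantitative relative of the uniqueness theorem of \citet{kellogg1976}.

\begin{lemma}\label{lem:reg}
A $(K_0,\Gamma)$-regular map is $K$-well-posed with $K=2^{\lceil 2K_0\Lambda\rceil}$. In particular, suppose $\Y\subset\mathbb R^d$ is compact and $\Phi$ is $C^2$ near $\Y$. If the Jacobian of $\Phi$ has no eigenvalue on the real ray $[1,\infty)$ at any point of $\Y$, then $\Phi$ is well-posed.
\end{lemma}

Complex eigenvalues with arbitrarily large real part are allowed. All proofs are in the Appendix.

\section{Related work}
Three lines of work bear on Alg.~\ref{alg:main}.

{\bf Replay weighting.} ERE is due to \citet{wang2019}, and its closed form and its link to 1/age weighting are due to \citet{fan2021}. \citet{korniak2026} study empirically when a recency bias helps. \citet{zheng2026} and \citet{peng2026} analyze particular replay-based policy optimizers, with bounds that trade the staleness of a longer buffer against its lower variance. Our question is which age profiles make the loop converge.

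{\bf Learning from one's own data.} Convergence of approximate policy iteration and SARSA with linear critics is known when the policy improvement step has a small Lipschitz constant \citep{perkins2002,zou2019}. Retraining in performative prediction converges under a similar condition \citep{perdomo2020}. \citet{khorsandi2025} show that averaging two past data sets relaxes such a threshold by a factor $2/\sqrt3$. Stability of a randomized mixture of models is a different goal \citep{farina2026}; we study convergence of the policy itself. In games, uniform averaging of past play can cycle \citep{jordan1993,benaim1999}. Giving each player its own time scale removes some of these cycles \citep{leslie2003}, whereas replay applies one weight to the whole trajectory.

{\bf Averaged iteration.} Without noise, Alg.~\ref{alg:main} is an iteration of the type introduced by \citet{mann1953}. For linear maps, uniform averaging is stable exactly when all eigenvalues have real part below one, and sliding windows have strictly smaller stability regions \citep{epperlein2026}. The closest results come from delayed feedback control. There it is known that suitable convex weights \emph{locally} stabilize a fixed point whose eigenvalues avoid $[1,\infty)$ \citep[see][]{dmitrishin2017}, and Fej\'er kernels yield optimal weights for negative eigenvalues \citep{dmitrishin2014}. \citet{solyanik2017} gives the polynomial range criterion that we use in Section~\ref{sec:front}, and shows that wide sectors of eigenvalues require exponentially long memory. Linear fractional equations of small order likewise have a stability region that misses only a thin sector \citep{matignon1996}. These results are linear or local. We know of no earlier global convergence theorem for a replay or averaging rule under well-posedness alone.

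\section{Convergence of off-policy actor-critic algorithms}
We first remove the noise and characterize when replay can converge. We then restore the noise and let the buffer grow.

\subsection{Problem setup}
\paragraph{Notation.} Let $H_n=\sum_{k\le n}1/k$. Weight vectors are extended by zero. A probability vector $w$ is \emph{$\chi$-flat} if
\[
w_1\ge w_2\ge\cdots\qquad\text{and}\qquad k\,w_k\le\chi\quad\text{for all }k .
\]
Each range of ages $[2^j,2^{j+1})$ then has mass at most $\chi$. A $\chi$-flat vector on $N$ ages has $\chi\ge1/H_N$, and equality forces the 1/age weights $w_k=1/(kH_N)$. A schedule $(w^t)$ is \emph{$\chi$-flat from $t_0$} if $w^t$ is $\chi$-flat for all $t\ge t_0$, and $\norm{w^t-w^{t'}}_1\le3\chi$ whenever $t_0\le t\le t'\le2t$.

\paragraph{Assumptions.} We use the following two conditions, discussed in Appendix~\ref{app:assump}.
\begin{itemize}
\item[(1)] $\Phi:\Y\to\Y$ is $\Lambda$-Lipschitz.
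\item[(2)] $\Phi$ is $K$-well-posed. Its unique equilibrium is denoted $y^*$.
\end{itemize}
The bounds involve one constant, which may be taken to be either of
\begin{equation}\label{eq:M}
M=3Ke^{2K\Lambda},\qquad\text{or}\qquad M=2^{12}K^6\Lambda^4(1+\Gamma D)\ \text{ if $\Phi$ is also $(K,\Gamma)$-regular.}
\end{equation}
Here $\Gamma D=0$ if $\Gamma=0$. Neither choice involves the dimension.

\subsection{Global convergence}
Let $\Psi$ be a hybrid map. A \emph{replay run} of $\Psi$ from $y_0$ is any sequence with
\[
y_t\in\conv\{y_0,\Psi(y_0),\dots,\Psi(y_{t-1})\}.
\]
This allows every way of weighting past episodes, including weights that depend on $\Psi$ and $y_0$. For a fixed $w$ on $N$ ages, a \emph{$w$-run} starts from any buffer $x_{-N},\dots,x_{-1}\in\Y$ and follows
\begin{equation}\label{eq:run}
y_t=\sum_{k=1}^Nw_kx_{t-k},\qquad x_t=\Psi(y_t),\qquad t\ge0 .
\end{equation}

\begin{theorem}\label{thm:univ}
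Under assumption (1), the following are equivalent.
\begin{itemize}
\item[(i)] $\Phi$ is well-posed.
\item[(ii)] Some replay rule makes uniform progress. That is, there is $t_1\ge1$ such that every hybrid map has a fixed point $h$ and, from every $y_0\in\Y$, a replay run with $\norm{y_{t_1}-h}\le\frac12\norm{y_0-h}$.
\item[(iii)] For all large $N$, 1/age replay on $N$ episodes converges globally. That is, every hybrid map, including $\Phi$ itself, has a fixed point $h$ such that all runs \eqref{eq:run} satisfy
\begin{equation}\label{eq:geo}
\norm{y_t-h}\le2^{1-t/(2N)}\min\Big(D,\ \Lambda^N\max_{s<0}\norm{x_s-h}\Big).
\end{equation}
\end{itemize}
Moreover, under (i), Eq.~\eqref{eq:geo} holds for every $\chi$-flat $w$ on $N$ ages with $\chi\le1/(2\Lambda M)$.
\end{theorem}

\paragraph{Mechanism.} The main implication is (i)$\Rightarrow$(iii). Watch the learner for $2^j$ episodes. Under flat weights, the contribution of all data older than $2^j$ changes by only $O(\chi)$, so those data act as a frozen data set. If the policy is nearly constant on shorter time scales, the younger data act as on-policy data. The learner therefore nearly solves one hybrid problem throughout the period. That problem has a unique solution, so the policy is nearly constant on the scale $2^j$ as well.

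Each doubling of the scale multiplies the error by one plus a multiple of the replay mass at that scale. These masses sum to one, so the total loss is bounded however many scales there are. In effect, 1/age replay carries out a continuation from $\beta=0$ to $\beta=1$, as in the tracing procedure of \citet{harsanyi1975}, with log-age as the parameter. Uniform replay places a constant fraction of its mass on a single scale, so the argument does not apply to it.

The next theorem treats Alg.~\ref{alg:main} itself, with one noisy trajectory per episode.

\begin{theorem}\label{thm:finite}
Assume (1) and (2), and let $\Y$ be a bounded subset of a separable Hilbert space. Let the schedule be $\chi$-flat from $t_0\ge1$ with $\chi\le1/(48\Lambda M)$. For $\delta\in(0,1)$, put
\[
\nu_t=D\norm{w^t}_2\sqrt{2\log\frac{2t(t+1)}{\delta}}+\sum_{k=1}^tw^t_k\norm{b_{t-k}} .
\]
Then, with probability at least $1-\delta$, for all $T\ge2t_0$,
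\[
\norm{y_T-y^*}\le D\sqrt{\frac{t_0}{T}}+3M\max_{t_0\le t\le T}\sqrt{\frac tT}\;\nu_t .
\]
\end{theorem}

\paragraph{Interpretation.} The factor $\norm{w^t}_2$ is the weighted variance term of \citet{fan2021}, evaluated at the weights used in episode $t$. The training error plays the role of their Bellman error. Their third term, the policy mismatch, no longer appears as an unknown. All that remains of it is the transient $D\sqrt{t_0/T}$.

\section{Practical sampling strategies}
We now apply the theory to 1/age weighting and ERE, and compare them with all other weightings.

\subsection{Emphasizing recent experience}
For integers $1\le c<N$, define the ERE weights
\begin{equation}\label{eq:ere}
w^{N,c}_k=\frac1L\Big(\frac1{\max(k,c)}-\frac1N\Big)\quad(1\le k\le N),\qquad L=H_N-H_c .
\end{equation}
This is the formula of \citet[Proposition 1]{fan2021}, with age counted in episodes, once the buffer is large enough that ERE's minimum window is inactive. ERE's decay parameter then fixes the ratio $q=c/N$.

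\begin{proposition}\label{prop:flat}
The 1/age schedule $w^t_k=1/(kH_t)$ is $\chi$-flat from $t_0$ if $H_{t_0}\ge1/\chi$. Let $c_t$ be nondecreasing with $c_{2t}\le2c_t$. The ERE schedule $w^t=w^{t,c_t}$ is $\chi$-flat from $t_0$ if $H_t-H_{c_t}\ge1/\chi$ for all $t\ge t_0$. Also, $\norm{w^{N,c}}_2^2\le2/(cL^2)$.
\end{proposition}

Weights in the finitely many episodes with $c_t\ge t$ may be chosen arbitrarily.

\begin{corollary}\label{cor:rate}
Let $\Phi$ and $\Y$ be as in Theorem~\ref{thm:finite}, and let training be exact.
\begin{itemize}
\item[(a)] Under 1/age replay, $y_T\to y^*$ almost surely.
\item[(b)] Under ERE with $c_t=\lceil qt\rceil$ and $\log(1/q)>48\Lambda M$, with probability at least $1-\delta$, for all $T\ge2$,
\[
\norm{y_T-y^*}=O\big(\sqrt{\log(T/\delta)/T}\big).
\]
The choice $c_t=\lceil t/\log(t+2)\rceil$ needs no knowledge of $\Phi$ and loses at most a factor $\sqrt{\log T}$.
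\item[(c)] If $y\mapsto\Pi(y)(\cdot|s)$ is Lipschitz in $W_1$ uniformly in $s$, then for $c_t=\lceil qt\rceil$ as in (b), on the same event, $\mathrm{Bias}_T=O(\sqrt{\log(T/\delta)/T})$.
\end{itemize}
The implied constants do not depend on $T$ or $\delta$.
\end{corollary}

\paragraph{Discussion.} In practice the actor and critic take a fixed number of gradient steps per episode. Write their joint update as $\theta_t=U(\theta_{t-1},y_t)$. Suppose that training on a \emph{frozen} buffer converges, in the sense that
\begin{equation}\label{eq:warm}
\norm{U(\theta,y)-\Theta(y)}\le\alpha\norm{\theta-\Theta(y)}\qquad\text{for some }\alpha<1,
\end{equation}
where $\Pi(y)=\pi_{\Theta(y)}$. Suppose also that $\Theta$ is Lipschitz and that the expected statistic under $\pi_\theta$ is Lipschitz in $\theta$. Then (a) and (b) still hold (Appendix~\ref{app:ere}).

\subsection{Merit of flat weights}\label{sec:front}
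To compare weightings sharply, we linearize \eqref{eq:run} at an equilibrium with Jacobian matrix $J$. This subsection does not assume well-posedness. Let $\hat w(\zeta)=\sum_kw_k\zeta^k$. By its characteristic equation, the recursion $y_t=J\sum_kw_ky_{t-k}$ is asymptotically stable exactly when $\lambda\hat w(\zeta)\ne1$ for every eigenvalue $\lambda$ of $J$ and every $|\zeta|\le1$ \citep{solyanik2017}. Since $\hat w$ maps $[0,1]$ onto itself, no weighting stabilizes an eigenvalue in $[1,\infty)$.

Measure the strength of the feedback by its largest amplification over the hybrid problems,
\[
\kappa(J)=\max_\lambda\sup_{\beta\in[0,1]}\frac{|\lambda|}{|1-\beta\lambda|}.
\]
The \emph{tolerance} $\tau(w)$ is the largest number such that $w$ stabilizes every real matrix $J$ with $\kappa(J)<\tau(w)$. For $\lambda\ne0$ the supremum above equals $1/\dist(1/\lambda,[0,1])$. Hence
\begin{equation}\label{eq:tol}
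\tau(w)=1\Big/\max_{|\zeta|\le1}\dist\big(\hat w(\zeta),[0,1]\big).
\end{equation}

\begin{theorem}\label{thm:front}
Let $w$ be a probability vector on $N$ ages.
\begin{itemize}
\item[(a)] Suppose $w$ is nonincreasing, and let $\chi=\max_kkw_k$. Then $\tau(w)\le6/\chi$. There is also a $K$-well-posed, $\Lambda$-Lipschitz linear map of the plane with $K\Lambda\le6/\chi$ that has a nonconvergent $w$-run.
\item[(b)] Let $3\le c<N$ and $L=H_N-H_c$. Then $\tau(w^{N,c})\ge\frac2\pi L-0.1$.
\item[(c)] If in addition $L\ge3$, then every $w$ with $\norm w_2\le\norm{w^{N,c}}_2$, monotone or not, satisfies $\tau(w)\le\frac2\pi L+2.6$.
\end{itemize}
\end{theorem}

Part (a) shows that flatness is necessary among recency weightings. Uniform weights, geometric weights, and power laws $k^{-p}$ with fixed $p\ne1$ all have $\max_kkw_k$ bounded away from zero. Their tolerance stays bounded however large the buffer is.

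Parts (b) and (c) locate the frontier between stability and variance. On a given buffer, a weighting whose variance is no larger than ERE's can improve on ERE's tolerance by at most $2.7$, while that tolerance grows like $\frac2\pi\log(N/c)$.

The theorem also shows that long buffers are unavoidable. For regular well-posed maps, Theorem~\ref{thm:univ} applies once $\log N$ exceeds a polynomial in $K$, $\Lambda$ and $\Gamma D$. By (a), a nonincreasing weighting that handles all linear maps with $K\Lambda\le\kappa$ needs $H_N>\kappa/6$. We have not optimized the polynomial, and we do not know whether the exponential in \eqref{eq:M} is needed for nonsmooth maps.

\subsection{An MDP that separates the strategies}
The separation already occurs with a linear critic and a softmax actor. An episode starts at a uniform state $i\in\mathbb Z/3\mathbb Z$. The agent picks $a\in\{-1,1\}$, receives reward $0$, and moves to the state $(i,a,\sigma)$, where $\sigma$ is a uniform random sign. There, either action gives reward $-\sigma a$ and ends the episode.

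The critic has parameter $\theta\in\mathbb R^3$ and values
\[
\hat Q_\theta(i,a)=a\theta_i,\qquad\hat Q_\theta\big((i,a,\sigma),\cdot\big)=\sigma\theta_{i+1}.
\]
It minimizes the replay-weighted sum of squared Bellman errors, formed with the exact Bellman operator as in \citet[Algorithm 1]{fan2021}, plus the weight decay $\norm\theta_2^2$. The actor is the softmax of $\hat Q_\theta$ at temperature $1/20$. The cyclic pattern is borrowed from the three-player game of \citet{jordan1993}.

\begin{proposition}\label{prop:mdp}
In this MDP, let $\mathcal E_T=\frac13\sum_i\max_a|\hat Q_{\theta_T}(i,a)-Q^{\pi^T}(i,a)|$ be the policy evaluation error at the initial states. Under uniform replay, $\mathbb P(\mathcal E_T\to0)=0$. Under 1/age replay, $\mathbb P(\mathcal E_T\to0)=1$. Under ERE with small enough $q$, $\mathcal E_T=O(\sqrt{\log(T/\delta)/T})$ with probability at least $1-\delta$.
\end{proposition}

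\section{Conclusion}
Weighting by 1/age spreads the replay mass evenly over time scales. At each scale the learner then faces a mixture of on-policy and frozen data, and uniqueness of the equilibria of these mixtures becomes global convergence. No replay rule converges uniformly on such mixtures under a weaker condition. ERE keeps this stability while restoring the $\tilde O(T^{-1/2})$ rate, and its trade-off between stability and variance is optimal up to an additive constant. Loops with several equilibria, and learners that diverge even on a frozen buffer, lie outside our global results.

\appendix
\section{Appendix}
\subsection{Justification of assumptions}\label{app:assump}
Assumption (1) holds when the trained parameters are Lipschitz in the buffer and the expected statistic is Lipschitz in the parameters. A ridge-regularized linear critic with a softmax actor, as in Proposition~\ref{prop:mdp}, is an example. Assumption (2) is necessary in the sense of Theorem~\ref{thm:univ}, and Lemma~\ref{lem:reg} gives a pointwise test for it.

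\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $n=\lceil2K_0\Lambda\rceil$. Fix a target $\bar\beta\in(0,1]$ and put $\eta=\bar\beta/n$. We show by induction on $i\le n$ that, for $\beta=i\eta$, the fixed points $h(\beta,z)$ exist, satisfy \eqref{eq:wp} with constant $2^i$, and are $K_0(1-\beta)$-Lipschitz in $z$. For $i=0$ this holds with $h(0,z)=z$.

Suppose it holds for some $i<n$, and let $\beta'=\beta+\eta$. For $y,z\in\Y$ put
\[
\tilde z(y)=\frac{\eta\Phi(y)+(1-\beta')z}{1-\beta}\in\Y,\qquad G_z(y)=h(\beta,\tilde z(y)).
\]
Then $\Phi_{\beta',z}(y)=\Phi_{\beta,\tilde z(y)}(y)$. The map $G_z$ has Lipschitz constant at most $K_0\Lambda\eta\le\frac12$. Its fixed point, which we call $h(\beta',z)$, is a fixed point of $\Phi_{\beta',z}$, and
\[
\norm{y-h(\beta',z)}\le2\norm{y-G_z(y)}\le2^{i+1}\norm{y-\Phi_{\beta',z}(y)}.
\]
Since $\norm{G_z(y)-G_{z'}(y)}\le K_0\norm{z-z'}$, the difference $\Delta=h(\beta',z')-h(\beta',z)$ has norm at most $2K_0\norm{z-z'}$. Subtract the two fixed-point equations, expand $\Phi$ at $h(\beta',z)$, and invert $I-\beta'J$. This gives
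\[
\norm\Delta\le K_0(1-\beta')\norm{z-z'}+4K_0^3\Gamma\norm{z-z'}^2 .
\]
Subdividing the segment from $z$ to $z'$ into short pieces removes the quadratic term and completes the induction.

For the last statement, $I-\beta J(y)$ is invertible on the compact set $[0,1]\times\Y$, so its inverse is bounded there.
\end{proof}

\subsection{The multiscale estimate}
Both convergence theorems follow from the next lemma.

\begin{lemma}\label{lem:main}
Assume (1) and (2). Let $w$ be $\chi$-flat on $n$ ages with $M\chi\le1$, and let $m\ge(n-1)/2$ be an integer. Let $x_s\in\Y$ satisfy $\norm{x_s-y^*}\le\Omega$ for $T-m-n\le s\le T$. Suppose that for $T-m\le t\le T$ there are $y_t\in\Y$ with
\[
x_t=\Phi(y_t),\qquad\Big\|y_t-\sum_kw_kx_{t-k}\Big\|\le\varepsilon .
\]
Then $\norm{y_T-y^*}\le M(\varepsilon+\chi\Omega)$.
\end{lemma}

\begin{proof}[Proof for $M=3Ke^{2K\Lambda}$]
Split the buffer at age $2^j$ by setting
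\[
\beta_j=\sum_{k<2^j}w_k,\qquad o_j(t)=\sum_{k\ge2^j}w_kx_{t-k},\qquad R_j(t)=y_t-\beta_j\Phi(y_t)-o_j(t).
\]
Since $o_j(t)\in(1-\beta_j)\Y$, the map $y\mapsto\beta_j\Phi(y)+o_j(t)$ is a hybrid map. Call its fixed point $h_j(t)$. We have $\norm{R_0(t)}\le\varepsilon$ and
\begin{equation}\label{eq:res}
R_j(t)=R_0(t)+\sum_{k<2^j}w_k(x_{t-k}-x_t).
\end{equation}

\emph{Old data are nearly frozen.} Summation by parts gives
\[
o_j(t)-o_j(t-1)=w_{2^j}(x_{t-2^j}-y^*)-\sum_{k\ge2^j}(w_k-w_{k+1})(x_{t-1-k}-y^*).
\]
As $w$ is nonincreasing, the norm is at most $2w_{2^j}\Omega\le2^{1-j}\chi\Omega$. Hence, for $t,t'\in[T-m,T]$,
\begin{equation}\label{eq:frozen}
\norm{o_j(t)-o_j(t')}\le2^{1-j}|t-t'|\,\chi\Omega .
\end{equation}

\emph{The top scale.} Let $\ell\ge0$ be the largest integer with $4(2^\ell-1)\le m$. Then $n<2^{\ell+4}$, so $1-\beta_\ell\le4\chi$. Also $\norm{o_\ell(T)-(1-\beta_\ell)x_T}\le2(1-\beta_\ell)\Omega$. Applying \eqref{eq:wp} with $\beta=1$ gives
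\begin{equation}\label{eq:top}
\norm{y_T-y^*}\le K\norm{y_T-\Phi(y_T)}\le K\big(\norm{R_\ell(T)}+8\chi\Omega\big).
\end{equation}

\emph{From one scale to the next.} For $j\le\ell$, let
\[
I_j=[T-m+4(2^j-1),\,T],\qquad r_j=\max_{t\in I_j}\norm{R_j(t)} .
\]
If $t\in I_{j+1}$, then $[t-4\cdot2^j,t]\subset I_j$. Fix $j<\ell$, $t\in I_{j+1}$ and $2^j\le k<2^{j+1}$. Apply \eqref{eq:wp} to both $y_t$ and $y_{t-k}$, for the single hybrid map with fixed point $h_j(t)$. With \eqref{eq:frozen}, this gives
\[
\norm{y_t-h_j(t)}\le Kr_j,\qquad\norm{y_{t-k}-h_j(t)}\le K(r_j+4\chi\Omega).
\]
So $\norm{x_{t-k}-x_t}\le2K\Lambda(r_j+2\chi\Omega)$. By \eqref{eq:res},
\[
r_{j+1}+2\chi\Omega\le\big(1+2K\Lambda(\beta_{j+1}-\beta_j)\big)(r_j+2\chi\Omega).
\]
The increments $\beta_{j+1}-\beta_j$ sum to at most one. Therefore $r_\ell+2\chi\Omega\le e^{2K\Lambda}(\varepsilon+2\chi\Omega)$. Substituting into \eqref{eq:top} and using $e^{2K\Lambda}\ge6$ proves the claim.
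\end{proof}

For regular maps we replace the last step by a linear estimate. Its proof uses the fact that a sum of very heavy-tailed ages is close to their maximum, an idea that goes back to \citet{darling1952}.

\begin{lemma}\label{lem:lin}
Let $\norm J\le\Lambda$ and $\norm{(I-\beta J)^{-1}}\le K$ for $\beta\in[0,1]$. Let $v\ge0$ be nonincreasing and supported on $\{1,\dots,n\}$, with $\sum_kv_k\le1$ and $kv_k\le\chi$. Suppose $u_s=J\sum_kv_ku_{s-k}+g_s$ for $t-n\le s\le t$. Then
\[
\norm{u_t}\le2K^2\Lambda\max_{t-n\le s\le t}\norm{g_s}+4K^2\Lambda^2\chi\max_{t-2n\le s\le t}\norm{u_s}.
\]
\end{lemma}

\begin{proof}
Let $(A_iu)_s=\frac1i\sum_{k=1}^iu_{s-k}$ and $p_i=i(v_i-v_{i+1})\ge0$. Then $\sum_{j\ge i}p_j/j=v_i$ and $\sum_ip_i\le1$. Convolution with $v$ is the operator $V=\sum_{i\le n}p_iA_i$. Put
\[
s_i=p_1+\dots+p_i,\qquad G_i=(I-s_iJ)^{-1},\qquad\Delta_i=G_i-G_{i-1}=p_iJG_{i-1}G_i ,
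\]
with $G_0=I$, and define $P=I+\sum_i\Delta_iA_i$. Since $\norm{\Delta_i}\le K^2\Lambda p_i$, the operator $P$ has norm at most $2K^2\Lambda$ on bounded sequences. It involves only lags up to $n$.

Expand $P(I-JV)$ and replace each product $A_iA_j$ by $A_{\max(i,j)}$. The resulting coefficient of $A_i$ is
\[
\Delta_i-p_iJ-s_i\Delta_iJ-p_i(G_{i-1}-I)J=\Delta_i(I-s_iJ)-p_iJG_{i-1}=0 .
\]
Hence $P(I-JV)=I-E$, where $E=\sum_{i,j}p_j\Delta_iJ\,(A_iA_j-A_{\max(i,j)})$ involves lags up to $2n$.

For $i\le j$, the operator $A_iA_j$ is an average of shifts of $A_j$ by at most $i$, so $\norm{A_iA_j-A_j}\le2i/j$. Thus
\[
\norm E\le4K^2\Lambda^2\sum_iip_i\sum_{j\ge i}\frac{p_j}j=4K^2\Lambda^2\sum_ip_i\,iv_i\le4K^2\Lambda^2\chi .
\]
The claim follows from $u_t=(Pg)_t+(Eu)_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main} for regular maps]
Keep the notation of the first proof. Put
\[
a=\varepsilon+8\chi\Omega,\qquad\omega=8K^2\Lambda a .
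\]
If $2^9K^6\Lambda^4\Gamma a>1$, then $\norm{y_T-y^*}\le D\le2^9K^6\Lambda^4\Gamma Da$ and we are done. So assume $64K^4\Lambda^3\Gamma\omega\le1$. From $M\chi\le1$ we also have $64K^3\Lambda^3\chi\le1$.

We show by induction on $j\le\ell$ that
\begin{equation}\label{eq:osc}
\norm{y_t-y_{t-k}}\le\omega\qquad\text{for all }t\in I_j\text{ and }1\le k<2^j .
\end{equation}
This is vacuous for $j=0$. Assume it for some $j<\ell$. Fix $t\in I_{j+1}$, and write $h=h_j(t)$ and $u_s=y_s-h$. For $s\in[t-4\cdot2^j,t]$, Eq.~\eqref{eq:frozen} gives
\begin{equation}\label{eq:loc}
\Big\|y_s-\sum_{k<2^j}w_k\Phi(y_{s-k})-o_j(t)\Big\|\le a .
\end{equation}
These $s$ lie in $I_j$, so \eqref{eq:osc} and \eqref{eq:wp} yield $\norm{u_s}\le K(a+\Lambda\omega)\le\bar u$, where $\bar u=2K\Lambda\omega$.

For $s\in[t-3\cdot2^j,t]$, subtract $h=\beta_j\Phi(h)+o_j(t)$ inside \eqref{eq:loc} and expand $\Phi$ at $h$. This gives
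\[
u_s=J(h)\sum_{k<2^j}w_ku_{s-k}+g_s,\qquad\norm{g_s}\le a+\Gamma\bar u^2 .
\]
Lemma~\ref{lem:lin} with $n=2^j$ now shows, for $s\in[t-2\cdot2^j,t]$, that
\[
\norm{u_s}\le2K^2\Lambda(a+\Gamma\bar u^2)+4K^2\Lambda^2\chi\bar u=\frac\omega4+8K^4\Lambda^3\Gamma\omega^2+8K^3\Lambda^3\chi\omega\le\frac\omega2 .
\]
This proves \eqref{eq:osc} for $j+1$.

Finally, \eqref{eq:res} and \eqref{eq:osc} give $\norm{R_\ell(T)}\le\varepsilon+\Lambda\omega$. By \eqref{eq:top},
\[
\norm{y_T-y^*}\le K(a+\Lambda\omega)\le72K^3\Lambda^2(\varepsilon+\chi\Omega).\qedhere
\]
\end{proof}

\subsection{Global convergence}
\begin{proof}[Proof of Theorem~\ref{thm:univ}]
\emph{(i) implies (iii) and the final statement.} A hybrid of a hybrid map $\Psi$ is again a hybrid of $\Phi$. So $\Psi$ is $K$-well-posed. It also inherits the Lipschitz constant and, where assumed, regularity. Hence Lemma~\ref{lem:main} applies to $\Psi$ and its fixed point $h$.

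Let $w$ be $\chi$-flat with $\chi\le1/(2\Lambda M)$. The 1/age weights qualify once $H_N\ge2\Lambda M$. Put $d_t=\norm{x_t-h}$ and let $B$ be the minimum in \eqref{eq:geo}. Since $d_t\le\Lambda\max_{s<t}d_s$ for $t\ge0$, we have $d_t\le B$ for all $t<N$.

For $T\ge N$, Lemma~\ref{lem:main} with $m=n=N$ and $\varepsilon=0$ gives
\[
d_T\le\Lambda\norm{y_T-h}\le\tfrac12\max_{T-2N\le s\le T}d_s .
\]
The index $s=T$ can be dropped from the maximum, since if it attains the maximum then $d_T=0$. By induction, $d_t\le B\,2^{-(t-N+1)/(2N)}$ for all $t\ge-N$. As $y_t$ is an average of $x_{t-N},\dots,x_{t-1}$, Eq.~\eqref{eq:geo} follows.

\emph{(iii) implies (ii).} Fill the initial buffer with copies of $y_0$. The 1/age run is then a replay run from $y_0$. Choose $t_1$ with $2^{1-t_1/(2N)}\Lambda^N\le\frac12$.

\emph{(ii) implies (i).} Fix $\Psi$ and $y_0$, and take the run provided by (ii). Let $r=\norm{\Psi(y_0)-y_0}$ and $e_t=\max_{s\le t}\norm{y_s-y_0}$. By convexity, $e_{t+1}\le r+\Lambda e_t$, so $e_t\le t\Lambda^tr$. Hence
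\[
\norm{y_0-h}\le t_1\Lambda^{t_1}r+\tfrac12\norm{y_0-h}.
\]
This is \eqref{eq:wp} with $K=2t_1\Lambda^{t_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We use Theorem 3.5 of \citet{pinelis1994}: if martingale differences $\xi_i$ in a separable Hilbert space satisfy $\norm{\xi_i}\le a_i$ for constants $a_i$, then
\[
\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ia_i^2}\Big).
\]
Let $x_t=\Phi(y_t)$. The vectors $X_t-x_t-b_t$ are martingale differences of norm at most $D$. Apply the inequality to their $w^t$-weighted sum with failure probability $\delta/(t(t+1))$, and take a union bound over $t$. With probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
\Big\|y_t-\sum_kw^t_kx_{t-k}\Big\|\le\nu_t\qquad\text{for all }t\ge1 .
\end{equation}
The rest of the proof is deterministic on this event. Define
\[
d_s=\norm{x_s-y^*},\qquad B_T=\max_{0\le s\le T}\sqrt{s+1}\,d_s,\qquad V_T=\max_{t_0\le t\le T}\sqrt t\,\nu_t .
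\]

Fix $T\ge2t_0$. Let $\tilde x_s=x_s$ for $s\ge T/4$, and $\tilde x_s=y^*$ for all integers $s<T/4$. Then $\norm{\tilde x_s-y^*}\le\Omega:=2B_T/\sqrt T$ for all $s\le T$.

Let $T/2\le t\le T$. Replacing $x$ by $\tilde x$ changes the sum in \eqref{eq:noise} by at most
\[
\sum_{0\le s<T/4}\frac{\chi\,d_s}{t-s}\le\frac{4\chi}T\cdot2\sqrt T\,B_T=4\chi\Omega .
\]
Next replace $w^t$ by $w^T$. Both have total mass one, so this changes the sum by at most $3\chi\Omega$.

Lemma~\ref{lem:main} therefore applies to $\tilde x$, with $w=w^T$, $n=T$, $m=\lfloor T/2\rfloor$ and $\varepsilon=\sqrt{2/T}\,V_T+7\chi\Omega$. It gives
\begin{equation}\label{eq:boot}
\sqrt T\,\norm{y_T-y^*}\le\sqrt2MV_T+16M\chi B_T\le\sqrt2MV_T+\frac{B_T}{3\Lambda}.
\end{equation}
Hence $\sqrt{T+1}\,d_T\le2\Lambda MV_T+B_T/2$ for every $T\ge2t_0$. For $s<2t_0$ we have $\sqrt{s+1}\,d_s\le D\sqrt{2t_0}$. Since $B_T$ and $V_T$ are nondecreasing, it follows that
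\[
B_T\le\max\big(D\sqrt{2t_0},\ 4\Lambda MV_T\big).
\]
Substituting into \eqref{eq:boot} yields $\sqrt T\norm{y_T-y^*}\le3MV_T+D\sqrt{t_0}$.
\end{proof}

\subsection{Proofs for 1/age weighting and ERE}\label{app:ere}
\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Both weightings are nonincreasing, with $kw_k\le1/H_t$ and $kw_k\le1/L$ respectively. For nonzero nonnegative vectors $a,a'$,
\[
\Big\|\frac a{\norm a_1}-\frac{a'}{\norm{a'}_1}\Big\|_1\le\frac{2\norm{a-a'}_1}{\norm a_1}.
\]
Let $t\le t'\le2t$. For 1/age weighting, the unnormalized vectors differ by $H_{t'}-H_t\le\log2$ in $\ell^1$.

For ERE, put $F_n(k)=\max(1/k-1/n,0)$. This is nondecreasing in $n$ and has total mass $H_n-1$. Since $Lw^{N,c}=F_N-F_c$, the unnormalized vectors differ by at most $(H_{t'}-H_t)+(H_{c_{t'}}-H_{c_t})\le2\log2$. In both cases $\norm{w^t-w^{t'}}_1\le4\chi\log2\le3\chi$.

Finally, $L^2\norm{w^{N,c}}_2^2\le c\cdot c^{-2}+\sum_{k>c}k^{-2}\le2/c$.
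\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In the three cases, the normalizer $H_t$ or $H_t-H_{c_t}$ tends to $\infty$, $\log(1/q)$ and $\infty$. By Proposition~\ref{prop:flat}, Theorem~\ref{thm:finite} applies for some $t_0$.

(a) Here $\norm{w^t}_2\le2/H_t$, so $\nu_t\to0$. Thus $y_T\to y^*$ with probability at least $1-\delta$, for every $\delta$.

(b) Here $\nu_t=O(\sqrt{\log(t/\delta)/c_t})$. Substitute this into Theorem~\ref{thm:finite}, and use the bound $D$ for $T<2t_0$.

(c) By \eqref{eq:bias} and convexity of $W_1$,
\[
\mathrm{Bias}_T\le\sum_kw^T_k\,\E_{s\sim\rho^{T-k}}W_1\big(\pi^T(\cdot|s),\pi^{T-k}(\cdot|s)\big)=O\Big(\sum_kw^T_k\norm{y_T-y_{T-k}}\Big).
\]
Now use (b), the bound $w^T_k=O(1/T)$, and $\sum_{s<T}(s+1)^{-1/2}\le2\sqrt T$.

\emph{Incremental training.} Under \eqref{eq:warm}, the error $e_t=\norm{\theta_t-\Theta(y_t)}$ satisfies
\[
e_t\le\alpha e_{t-1}+O(\norm{y_t-y_{t-1}}),\qquad\norm{b_t}=O(e_t).
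\]
Summation by parts gives $\norm{y_t-y_{t-1}}\le D(2w^t_1+\norm{w^t-w^{t-1}}_1)$. This is $O(1/\log t)$ for 1/age weighting and $O(1/c_t)$ for both ERE schedules. So $\norm{b_t}$ has the same order. The second term of $\nu_t$ is then $o(1)$ in (a) and $O(\log^3t/t)$ in (b), and both conclusions are unchanged.
\end{proof}

\subsection{The frontier between stability and variance}
We use three classical facts \citep{zygmund1959}.
\begin{itemize}
\item The Fej\'er means of an integrable function take values in the closed convex hull of its range.
\item A trigonometric polynomial $S$ of degree at most $n$ satisfies $\norm{S'}_\infty\le n\norm S_\infty$ (Bernstein).
\item The partial sums of $\sum_{k\ge1}\sin(kx)/k=(\pi-x)/2$ are nonnegative on $(0,\pi]$ (Fej\'er--Jackson).
\end{itemize}
The estimate in part (a) is a quantitative form of the necessity in the theorem of \citet{chaundy1916}.

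\begin{proof}[Proof of Theorem~\ref{thm:front}]
Write $S(x)=\operatorname{Im}\hat w(e^{ix})=\sum_kw_k\sin kx$ and $s=\norm S_\infty$. By \eqref{eq:tol}, $\tau(w)\le1/s$.

(a) The Fej\'er mean $\sum_{k\le n}(1-\frac k{n+1})w_k\sin kx$ is bounded by $s$. Bernstein's inequality at $x=0$ and monotonicity of $w$ give
\[
ns\ge\sum_{k\le n}k\Big(1-\frac k{n+1}\Big)w_k\ge\frac{n(n+2)}6\,w_n .
\]
This holds for every $n$, so $s\ge\chi/6$.

Choose $x$ with $|S(x)|=s$, and put $\xi=\hat w(e^{ix})$. Let $\Phi(y)=y/\xi$ on $\mathbb C=\mathbb R^2$. Then $\Lambda=1/|\xi|\ge1$, and $\Phi$ is well-posed with $K=\max_{\beta\in[0,1]}|\xi|/|\xi-\beta|\le|\xi|/s$. So $K\Lambda\le6/\chi$. The sequence $y_t=e^{-itx}$ is a $w$-run. It does not converge, because $S(x)\ne0$ forces $e^{ix}\ne1$.

(b) Let $\mathcal K=\{\xi\in\mathbb C:\dist(\xi,[0,\infty))\le\pi/2\}$, a closed convex set. Define
\[
G(\zeta)=\sum_{k\ge1}\frac{\zeta^k}{\max(k,c)}=-\log(1-\zeta)-\sum_{k<c}\Big(1-\frac kc\Big)\frac{\zeta^k}k .
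\]
We claim that $G(\zeta)\in\mathcal K$ for $\zeta=e^{ix}\ne1$. By conjugation we may take $0<x\le\pi$.

If $|1-\zeta|\ge4/(\pi c)$, summation by parts gives $|G(\zeta)|\le2/(c|1-\zeta|)\le\pi/2$. Otherwise,
\[
\operatorname{Re}G(\zeta)\ge\log(\pi c/4)-(H_c-1)\ge0 .
\]
The last inequality holds at $c=3$ because $\log(3\pi/4)>5/6$, and $\log c-H_c$ increases with $c$. Moreover, $\operatorname{Im}G(\zeta)$ is the difference between $(\pi-x)/2$ and a Fej\'er mean of its sine series. Both lie in $[0,\pi/2]$ by the facts above. So $|\operatorname{Im}G(\zeta)|\le\pi/2$, and the claim follows.

By \eqref{eq:ere}, for $w=w^{N,c}$,
\[
L\,\hat w(\zeta)=\sum_{k<N}\Big(1-\frac kN\Big)\frac{\zeta^k}{\max(k,c)}-\frac1N\sum_{k<c}\Big(1-\frac kc\Big)\zeta^k .
\]
The first sum is a Fej\'er mean of $G$, so it lies in $\mathcal K$ on the unit circle. By the Poisson formula it lies in $\mathcal K$ on the whole disc. The second term has modulus at most $c/(2N)$. Since $\operatorname{Re}\hat w\le1$ on the disc, the distances from $\hat w(\zeta)$ to $[0,\infty)$ and to $[0,1]$ agree. Hence
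\[
\tau(w^{N,c})\ge\frac L{\pi/2+c/(2N)}\ge\frac2\pi L-\frac2{\pi^2}\cdot\frac{cL}N .
\]
Finally, $L\le\log(N/c)$ gives $cL/N\le1/e$, and $2/(\pi^2e)<0.1$.

(c) For every $k\ge1$ we have $\int_0^\pi\sin(kx)\cot(x/2)\,dx=\pi$. Since $\sum_kw_k=1$ and $0\le\cot(x/2)\le2/x$,
\[
\frac\pi2\le\int_0^\pi\frac{|S(x)|}x\,dx .
\]
Split the integral at $1/N$ and $1/c$. On the first piece, Bernstein's inequality gives $|S(x)|\le Nsx$, so the contribution is at most $s$. The second piece contributes at most $s\log(N/c)\le s(L+\frac13)$. By Cauchy--Schwarz, Parseval and Proposition~\ref{prop:flat}, the third contributes at most
\[
\sqrt{\pi/2}\,\norm w_2\,\sqrt c\le\sqrt\pi/L .
\]
Therefore, for $L\ge3$,
\[
\tau(w)\le\frac1s\le\frac{L+4/3}{\pi/2-\sqrt\pi/L}=\frac2\pi\Big(L+\frac{(4/3+2/\sqrt\pi)L}{L-2/\sqrt\pi}\Big)\le\frac2\pi(L+4)\le\frac2\pi L+2.6 .\qedhere
\]
\end{proof}

\subsection{The separating MDP}
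\begin{proof}[Proof of Proposition~\ref{prop:mdp}]
Because $\sigma$ has mean zero, $Q^\pi(i,a)=0$ for every policy. So $\mathcal E_T=\frac13\norm{\theta_T}_1$. For the same reason, the two Bellman errors of an episode are $a\theta_i$ and $\sigma(\theta_{i+1}+a)$, for any target policy and discount factor.

The loss thus depends on an episode only through $(i,a)$. Let $X_t$ be the indicator vector of this pair, and let $\Y$ be the probability simplex in $\mathbb R^6$. Use the linear coordinates
\[
f_i=y(i,1)+y(i,-1),\qquad\mu_i=y(i,1)-y(i,-1).
\]
The critic minimizes $\sum_{i,a}y(i,a)\big[\theta_i^2+(\theta_{i+1}+a)^2\big]+\norm\theta_2^2$. Hence
\[
\theta_i=-\frac{\mu_{i-1}}{1+f_{i-1}+f_i},\qquad\Phi:\ (f_i,\mu_i)_i\longmapsto\Big(\frac13,\ \frac13\tanh(20\theta_i)\Big)_i .
\]
This map is smooth near $\Y$. Its Jacobian is block triangular, and the $f$-block is zero. The $\mu$-block is cyclic, with entries $-g_1,-g_2,-g_3$ where every $g_i>0$. So the characteristic polynomial is $\lambda^3(\lambda^3+g_1g_2g_3)$, which has no positive root.

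By Lemma~\ref{lem:reg}, $\Phi$ is well-posed. Its equilibrium $y^*$ is the uniform vector, at which $\theta=0$. Since $|\theta_i|\le|\mu_{i-1}|$, the claims about 1/age weighting and ERE follow from Corollary~\ref{cor:rate}.

Under uniform replay,
\[
y_{t+1}=y_t+\frac{F(y_t)+\xi_t}{t+1},\qquad F(y)=\Phi(y)-y,\qquad\xi_t=X_t-\Phi(y_t).
\]
Theorem 1 of \citet{pemantle1990} states that such a recursion on an affine space converges to a zero $y^*$ of $F$ with probability zero under the following conditions:
\begin{itemize}
\item $F$ is $C^2$, and its Jacobian at $y^*$ has an eigenvalue with positive real part;
\item the $\xi_t$ are bounded martingale differences;
\item for $y_t$ near $y^*$, $\E[\max(\langle\xi_t,v\rangle,0)\mid\mathcal F_t]$ is bounded away from zero over unit tangent vectors $v$.
\end{itemize}
At $y^*$ we have $g_i=\frac13\cdot20\cdot\frac35=4$. So the Jacobian of $F$ has the eigenvalues $1\pm2\sqrt3\,\mathrm i$ in the $\mu$-directions, which are tangent to the simplex. Near $y^*$, all six outcomes have probability bounded away from zero. The bounded, centered noise therefore has uniformly positive variance in every tangent direction, which gives the last condition. Hence $\mathbb P(y_t\to y^*)=0$.

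By the law of large numbers, $f_i\to\frac13$ almost surely. Since $|\mu_{i-1}|\le2|\theta_i|$, the event $\mathcal E_T\to0$ implies $y_T\to y^*$ up to a null set. It therefore has probability zero.
\end{proof}

\end{document}
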